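# The Critical Time for Output-Feedback Superstabilization of Uniform Timoshenko Beams and Generic Constant-Coefficient Hyperbolic PDE-ODE Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a uniform Timoshenko beam, with anti-damping and anti-stiffness at one end, can be brought to rest when force and moment are applied at the other end and only that end is measured. If the beam equations are coupled and the anti-damping is not critical, the threshold is $2(\sqrt\varepsilon+\sqrt\mu)$, where $\sqrt\varepsilon$ and $\sqrt\mu$ are the transit times of the two waves. For every larger time, an infinite-dimensional linear time-invariant (LTI) controller makes the closed-loop semigroup vanish. For every smaller time, no causal output feedback succeeds, even if it is nonlinear or time-varying.

We also find the threshold for collocated LTI control of heterodirectional hyperbolic systems of any size with constant coefficients, distinct speeds, generic in-domain coupling, and any controllable and observable ODE at the uncontrolled boundary. It is the sum of the Coron–Nguyen control time and its dual. With three or more PDEs, this is strictly less than the two round trips guaranteed by observer-based backstepping without an ODE. Attainability at the threshold itself is not addressed.

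## I. Introduction

A vibrating structure can sometimes be stopped completely by linear feedback. Balakrishnan [2] called this superstability and studied it for clamped Timoshenko beams. Most other results on this model give exponential decay, from the boundary damper of Kim and Renardy [3] to the backstepping design for slender beams of Krstic et al. [4].

Chen, Vazquez and Krstic [1] allowed anti-damping and anti-stiffness at the uncontrolled end and obtained any prescribed decay rate by state feedback. They left finite-time convergence open and proposed time-varying backstepping for it. Their design was extended to multilayer beams in [5]. Schmidt et al. [6] recently obtained finite-time convergence for a clamped beam by flatness-based state feedback.

For first-order hyperbolic systems, let $t_F$ be the sum of the longest transit times in the two directions. Vazquez et al. [7] combined a controller with a collocated observer to stop a $2\times2$ system in time $2t_F$. Hu et al. [8] treated systems of any size, and Auriol and Di Meglio [9] reduced their time to $2t_F$. Both measure at the opposite end. When the state is known, $t_F$ can be improved: Coron and Nguyen [10] found the generic optimal control time, and Hu and Olive [11] found the minimal time for exact controllability. With an ODE at the uncontrolled boundary, the linear designs of Di Meglio et al. [12] and Deutscher et al. [13] are exponential. Wijnand et al. [14] reached finite time for a crane model by nonlinear feedback. None of these works determines the least time needed by output feedback.

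This paper determines that time for the beam of [1] with nonzero coupling and, among LTI controllers, for generic constant-coefficient PDE-ODE systems. In particular, the question left in [1] has a positive answer that needs neither time-varying gains nor distributed measurements.

The design starts from the exactly transparent boundary condition, which has infinite memory, and removes its tail by a Birkhoff factorization. The lower bounds come from the monodromy of the dispersion relation. Several tools are borrowed:

- the description of a feedback loop by a projection [15], which is a form of the Youla parametrization;
- minimal and minimal-span bases [16], [17];
- the algebra of compactly supported distributions [18].

For ODEs, finite-memory deadbeat constructions in continuous time are classical; see [19].

Section II states the problem and Section III gives the main results. Section IV constructs the controller and Section V studies the closed loop. Section VI proves the lower bounds. Sections VII and VIII contain examples and final remarks.

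## II. Problem Statement

The beam of [1] has displacement $u$ and rotation $\alpha$, which for $x\in(0,1)$ satisfy
$$
\varepsilon u_{tt}=u_{xx}-\alpha_x,\qquad \mu\alpha_{tt}=\alpha_{xx}+\tfrac a\varepsilon(u_x-\alpha),\tag{1}
$$
$$
u_x(0,t)=\alpha(0,t)-\theta u_t(0,t)-\xi u(0,t),\qquad \alpha_x(0,t)=0.\tag{2}
$$
The actuated quantities are $u_x(1,t)$ and $\alpha_x(1,t)$. The state is $(u,\alpha,u_t,\alpha_t)\in (H^1)^2\times(L^2)^2$. As in [1], we absorb a velocity feedback into the input. The input and output are then
$$
V=(u_x+\sqrt\varepsilon u_t,\ \alpha_x+\sqrt\mu\alpha_t)\big|_{x=1},\qquad y=(u,\alpha)\big|_{x=1}.\tag{3}
$$

**Assumption 1.** $\varepsilon,\mu>0$, $a\ne0$ and $\theta\neq\sqrt\varepsilon$. The real coefficient $\xi$ is arbitrary.

The general plant has a distributed state $z=(Z,Y)\in\mathbb R^n\times\mathbb R^m$, with $n,m\geq1$ and $N=n+m$. It also has an ODE state $X$, which may be absent:
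$$
\begin{gathered}
z_x=\Lambda z_t+Mz,\qquad \dot X=AX+BZ(0,t),\\
Y(0,t)=CZ(0,t)+DX,\qquad Z(1,t)=V,\qquad y=Y(1,t).
\end{gathered}\tag{4}
$$
All matrices are real and constant, and $z(\cdot,t)\in L^2$.

**Assumption 2.** The pair $(A,B)$ is controllable and $(A,D)$ is observable. Moreover,
$$
\Lambda=-\operatorname{diag}(\tau_1,\dots,\tau_N),\qquad \tau_1<\dots<\tau_n<0<\tau_{n+1}<\dots<\tau_N,
$$
and the discriminant $\delta(s)$ of $\det(kI-s\Lambda-M)$ with respect to $k$ has only simple zeros.

Thus $|\tau_\nu|$ is a transit time and $t_F=\tau_N-\tau_1$. For $n=m=1$, the condition on $\delta$ is $M_{12}M_{21}\ne0$. Lemma 2 shows that it is generic in every dimension. Both plants are well-posed linear systems in the sense of [20], by the standard argument along characteristics.

An *LTI controller* is a well-posed linear system on a Hilbert space, with input $y$ and output $V$, that forms a well-posed loop with the plant.

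We also consider a much larger class. A *causal strategy* is any map from initial states to controls in $L^2(0,T)$ with the following property. If two initial states differ by a state whose zero-input output vanishes on $(0,t_1)$, then their controls agree on $(0,t_1)$. Every causal output feedback with unique closed-loop solutions and $L^2$ controls defines such a map. No linearity, continuity or time invariance is required.

## III. Controller Design and Main Results

### A. The beam as a local PDE-ODE system

We keep only the incoming Riemann variables of [1], $p=u_x+\sqrt\varepsilon u_t$ and $r=\alpha_x+\sqrt\mu\alpha_t$. Then (1) becomes
$$
\begin{aligned}
p_x&=\sqrt\varepsilon p_t-\sqrt\mu\alpha_t+r,& u_x&=-\sqrt\varepsilon u_t+p,\\
r_x&=\sqrt\mu r_t-\tfrac a\varepsilon(p-\sqrt\varepsilon u_t-\alpha),& \alpha_x&=-\sqrt\mu\alpha_t+r .
\end{aligned}
$$
At $x=0$, (2) becomes
$$
(\sqrt\varepsilon-\theta)u_t=p-\alpha+\xi u,\qquad \sqrt\mu\alpha_t=r.
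$$
This is (4) with $Z=(p,r)$, $Y=(u,\alpha)$, $C=0$, $D=I$ and $B$ invertible. Here $\Lambda$ is upper triangular. Its eigenvalues are $-\tau_\nu$, where $\tau_1\le\dots\le\tau_4$ lists the numbers $\pm\sqrt\varepsilon,\pm\sqrt\mu$.

### B. Control law and main results

Define
$$
T_c=\max_{1\le j\le n}\big(\max\{\tau_{j+m},0\}-\tau_j\big),\qquad
T_o=\max_{1\le i\le m}\big(\tau_{i+n}-\min\{\tau_i,0\}\big),\tag{5}
$$
and $T^*=T_c+T_o$. The number $T_c$ is the time $T_{opt}$ of [10]. The number $T_o$ is the same time with the two directions exchanged.

We have $T_c\ge-\tau_1$, strictly if $n\le m$, and $T_o\ge\tau_N$, strictly if $n\ge m$. Hence $T^*>t_F$. For distinct speeds, $T_c=t_F$ only if $n=1$, and $T_o=t_F$ only if $m=1$. Hence $T^*<2t_F$ when $N\ge3$. For the beam, $T_c=T_o=\sqrt\varepsilon+\sqrt\mu$.

Our controller is a minimal realization of an input-output law
$$
V(t)=F_0\,y(t)+\int_0^{\min\{t,T\}}\big[F_1(t')V(t-t')+F_2(t')y(t-t')\big]dt',\tag{6}
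$$
with a real matrix $F_0$ and real kernels $F_1,F_2\in L^2(0,T)$.

**Theorem 1.** *Consider the beam (1)–(3) under Assumption 1, and let $T^*=2(\sqrt\varepsilon+\sqrt\mu)$.*

1. *For every $T>T^*$ there is an LTI controller, with input-output law (6), whose closed-loop semigroup vanishes for $t\ge T$. Thus beam and controller are at rest from time $T$ on, whatever their initial states.*
2. *If $0<T<T^*$, no causal strategy steers every initial state to zero at time $T$.*

**Theorem 2.** *Consider (4) under Assumption 2, and let $T^*=T_c+T_o$.*

1. *For every $T>T^*$ there is an LTI controller, with input-output law (6), whose closed-loop semigroup vanishes for $t\ge T$.*
2. *If $0<T<T^*$, no LTI controller started from its zero state gives $z(\cdot,t)=0$ for all $t\ge T$ and all initial states of the plant.*
3. *Suppose also that $n=m$ and that $\tau_{j+n}-\tau_j$ does not depend on $j$. If $0<T<T^*$, no causal strategy steers every initial state to zero at time $T$.*

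The threshold depends on the speeds alone. In contrast, the minimal time for exact controllability depends on the boundary reflection matrix [11].

## IV. Controller Analysis

In Sections IV and V, the plant is either of the two above.

### A. Growth classes and spatial modes

Let $\mathbb K$ be the field of germs of meromorphic functions at $s=\infty$. We write $F\lesssim f$ if $|F(s)|\le c|s|^qf(s)$ for some $c,q$ and all large $|s|$ in the region considered. Let $\mathcal P_T$ be the class of matrix functions, holomorphic for large $|s|$, such that
$$
F\lesssim1\quad(\operatorname{Re}s\ge0),\qquad F\lesssim e^{T|\operatorname{Re}s|}\quad(\operatorname{Re}s\le0).
$$
Bounds are uniform in any spatial parameters. We use three facts.

- $\mathcal P_T\mathcal P_{T'}\subset\mathcal P_{T+T'}$, and $\mathcal P_0$ consists of the matrices over $\mathbb K$.
- $\mathcal P_T=\{0\}$ for $T<0$, since a nonzero element of $\mathbb K$ cannot decay exponentially along a ray.
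- The entire members of $\mathcal P_T$ are the Laplace transforms of the distributions supported in $[0,T]$. This is the Paley–Wiener–Schwartz theorem [21, Thm. 7.3.1].

Put
$$
\mathcal A(s)=s\Lambda+M,\qquad L(s)=\{(Z,CZ+DX):(sI-A)X=BZ\}.
$$
By the Hautus tests, $[sI-A,\,-B]$ has full row rank for every $s$, and $(X,Z)\mapsto(Z,CZ+DX)$ is injective on its kernel. The Smith form therefore gives polynomial matrices $G_0$ and $H_0$, of full rank at every $s$, with
$$
L=\operatorname{Ran}G_0=\ker H_0,\qquad \dim L=n.
$$
It also gives a polynomial projection $\Pi_0$ onto $L$ and a polynomial right inverse of $[sI-A,\,-B]$. Hence the Laplace transform of (4) satisfies
$$
\hat z_x=\mathcal A\hat z-\Lambda z_0,\qquad \hat z(0)\in\zeta+L,\qquad \hat z(1)=(\hat V,\hat y),\tag{7}
$$
where $\zeta(s)$ is polynomial in $s$ and linear in $X(0)$. For large $\operatorname{Re}s$, the space $e^{\mathcal A}L$ is the graph of the plant transfer function $P$.

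An $n$-dimensional subspace of $\mathbb C^N$ or $\mathbb K^N$ is in *general position* if any $n$ coordinate functionals are independent on it. Each set of $m+1$ coordinates is then the exact support of a vector of the subspace, unique up to scale. The same holds for the annihilator and sets of $n+1$ coordinates.

**Lemma 1.**

(a) *$\mathcal A$ has distinct eigenvalues $k_\nu=-\tau_\nu s+O(1)$ in $\mathbb K$, and an eigenvector matrix $Q\in GL_N(\mathbb K)$.*

(b) *Under Assumption 2, analytic continuation along loops realizes every permutation of the $k_\nu$. For the beam, one loop sends every $k_\nu$ to $-k_\nu$.*

(c) *In the coordinates given by $Q$, which we call modal, $L$ is in general position.*

(d) *The outgoing subspace, spanned by the modes $\nu>n$, has the form $\{Z=K(s)Y\}$ with $K$ holomorphic at infinity. Moreover, $KP=O(1/|s|)$ on a right half-plane.*

*Proof.* First suppose that Assumption 2 holds. Part (a) is analytic perturbation theory for $\Lambda+M/s$.

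Suppose the characteristic polynomial had two nonconstant factors, monic in $k$. Their resultant would be a nonconstant polynomial in $s$, because the $\tau_\nu$ are distinct. Its square would divide $\delta$, which is impossible. Hence the monodromy group is transitive. A loop around a simple zero of $\delta$ acts as a transposition, and a transitive group generated by transpositions is the full symmetric group. This proves (b).

Some $n\times n$ minor of $Q^{-1}G_0$ is nonzero. By continuation and (b), all of them are. This proves (c).

Now consider the beam. The function $(u,\alpha)=(k,\,k^2-\varepsilon s^2)e^{kx+st}$ solves (1) when
$$
(k^2-\varepsilon s^2)(k^2-\mu s^2)+as^2=0,\tag{8}
$$
that is, when
$$
k^2=\tfrac s2\Big[(\varepsilon+\mu)s\pm\sqrt{(\varepsilon-\mu)^2s^2-4a}\Big].
$$
Since $a\neq0$, this gives (a), also when $\varepsilon=\mu$. Near $s=0$, both values of $k^2$ are holomorphic with a simple zero. A loop around $0$ therefore gives (b).

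Put $\rho=\theta s+\xi$. On a mode, the two boundary forms in (2) take the values $\varepsilon s^2+\rho k$ and $k(k^2-\varepsilon s^2)$. For two distinct roots $k,k'$, the determinant of these values is
$$
(k'-k)\big[\varepsilon s^2(k^2+kk'+k'^2-\varepsilon s^2)+\rho kk'(k+k')\big].
$$
Suppose it vanishes identically. The loop in (b) changes the sign of the second term in the bracket and leaves the first unchanged. Hence $k^2+kk'+k'^2=\varepsilon s^2$.

If $k'=-k$, then $k^2=\varepsilon s^2$, contradicting (8). Otherwise (8) gives
$$
k^2+k'^2=(\varepsilon+\mu)s^2,\qquad k^2k'^2=\varepsilon\mu s^4+as^2.
$$
Then $kk'=-\mu s^2$, so $\mu^2s^4=\varepsilon\mu s^4+as^2$, which is impossible for $a\ne0$. Thus no nonzero vector of $L$ is a combination of two modes. This is (c).

It remains to prove (d) for both plants. The Riesz projection of $\Lambda+M/s$ onto the outgoing subspace is holomorphic at infinity. Its range there is complementary to the positive spectral subspace $\{Y=0\}$ of $\Lambda$. So $K$ is holomorphic at infinity.

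Under Assumption 2, $K(\infty)=0$ and $P$ is bounded on a right half-plane. For the beam, $\dot y$ is a linear combination of $V$ and the outgoing Riemann variables at $x=1$. These are well-posed outputs, so $sP$ is bounded on a right half-plane. ∎

**Lemma 2.** *For fixed $\Lambda$ as in Assumption 2, $\delta$ has only simple zeros for all $M$ outside the zero set of a nonzero polynomial.*

*Proof.* The degree of $\delta$ is $N(N-1)$, and its leading coefficient does not depend on $M$. So the discriminant of $\delta$ is a polynomial in $M$, and it suffices to find one admissible $M$.

Take a diagonal $M_0$ for which the lines $-\tau_\nu s+(M_0)_{\nu\nu}$ cross pairwise at distinct values of $s$. Add $\eta$ to every off-diagonal entry. Near the crossing $s_0$ of lines $\nu$ and $\sigma$, the function $(k_\nu-k_\sigma)^2$ is holomorphic in $(s,\eta)$ and equals
$$
(\tau_\nu-\tau_\sigma)^2(s-s_0)^2+4\eta^2+O\big((|s-s_0|+|\eta|)^3\big).
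$$
For small $\eta\neq0$, each double zero therefore splits into two simple zeros. ∎

### B. Closed loops as projections

Let an LTI controller have transfer function $\mathcal C$. Introduce an external input $v$ by requiring that $(V,y)-v$ be the pair (controller output, controller input).

For large $\operatorname{Re}s$, well-posedness makes the graphs of $P$ and $\mathcal C$ complementary. Let $\Pi(s)$ be the projection onto $L$ along $e^{-\mathcal A}\{V=\mathcal Cy\}$, and set
$$
\mathcal G_\Pi(x,x')=e^{x\mathcal A}\big(\Pi-\mathbf 1_{x'<x}I\big)e^{-x'\mathcal A},\qquad x,x'\in[0,1].
$$
If the controller starts from its zero state, then
$$
\hat z(x)=\int_0^1\mathcal G_\Pi(x,x')\Lambda z_0(x')\,dx'+e^{x\mathcal A}(I-\Pi)\zeta+\mathcal G_\Pi(x,1)\hat v.\tag{9}
$$
Indeed, the right side satisfies the differential equation and the condition at $x=0$ in (7). It also satisfies $\hat z(1)-\hat v\in e^{\mathcal A}\ker\Pi$. These conditions have a unique solution.

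The design problem is therefore to find an entire projection $\Pi$ onto $L$, with $\mathcal G_\Pi\in\mathcal P_T$, that comes from a well-posed controller.

### C. Target system

Let $\Pi_\infty$ be the projection onto $L$ along the outgoing subspace. It describes a transparent boundary at $x=1$, and it is defined only for large $|s|$. Its modal form is
$$
\begin{bmatrix}I&0\\ \Gamma&0\end{bmatrix},\qquad\Gamma\in\mathbb K^{m\times n}.
$$
The nonzero modal entries of $\mathcal G_{\Pi_\infty}$ are $\mathbb K$-multiples of the following functions:

- $\mathbf 1_{x'\ge x}\,e^{(x-x')k_\nu}$ for $\nu\le n$;
- $\mathbf 1_{x'<x}\,e^{(x-x')k_\nu}$ for $\nu>n$;
- $e^{xk_\nu-x'k_\sigma}$ for $\sigma\le n<\nu$.

Each is a bounded factor times $e^{-hs}$ with $0\le h\le t_F$. Therefore
$$
\mathcal G_{\Pi_\infty}\in\mathcal P_{t_F}.\tag{10}
$$

However, $\Pi_\infty$ has no entire extension. Such an extension would annihilate the $m$ outgoing modes. By Lemma 1(b) it would also annihilate an incoming mode, contradicting its rank $n$.

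### D. Removing the tail of the target system

**Lemma 3.** *There are entire matrices $G$ and $H$, of sizes $N\times n$ and $m\times N$ and of full rank at every $s$, such that $\operatorname{Ran}G=L=\ker H$ and*
$$
e^{x\mathcal A}G\in\mathcal P_{T_c},\qquad He^{-x\mathcal A}\in\mathcal P_{T_o},\qquad x\in[0,1].
$$

*Proof.* In modal coordinates over $\mathbb K$, take columns $g_j\in L$ with support $\{j,\dots,j+m\}$, for $1\le j\le n$. Take rows $h_i\in L^\perp$ with support $\{i,\dots,i+n\}$, for $1\le i\le m$. They exist by Lemma 1(c), and they are bases by triangularity. Put
$$
G_\infty=Q\,[\,e^{\tau_js}g_j\,]_{j},\qquad H_\infty=[\,e^{-\tau_{i+n}s}h_i\,]_{i}\,Q^{-1}.
$$
The modal entries of $e^{x\mathcal A}G_\infty$ and $H_\infty e^{-x\mathcal A}$ are, respectively,
$$
g_{j\nu}e^{xk_\nu+\tau_js},\qquad h_{i\nu}e^{-xk_\nu-\tau_{i+n}s}.\tag{11}
$$
On the supports, their delays satisfy $0\le x\tau_\nu-\tau_j\le T_c$ and $0\le\tau_{i+n}-x\tau_\nu\le T_o$. So $G_\infty$ and $H_\infty$ have the required growth.

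Write $G_\infty=G_0U$, with $U$ holomorphic and invertible for large finite $|s|$. Birkhoff's theorem [22] factors any such matrix as $U=U_+U_-$, where $U_+$ is entire and everywhere invertible and $U_-\in GL_n(\mathbb K)$. Then
$$
G=G_0U_+=G_\infty U_-^{-1}
$$
is entire and of full rank by the first expression. It has the required growth by the second. Transposing the argument gives $H$. ∎

The difference $\Pi_0-\Pi_\infty$ maps into $L$ and annihilates $L$. Hence it equals $GWH$, with $W$ holomorphic for large $|s|$. Let $W_-=\sum_{l\ge1}W_ls^{-l}$ be the part of the Laurent series of $W$ with negative powers. Then
$$
\Pi_*:=\Pi_\infty+GW_-H=\Pi_0-G(W-W_-)H\tag{12}
$$
is an entire projection onto $L$. By (10) and Lemma 3, $\mathcal G_{\Pi_*}\in\mathcal P_{T^*}$. Since $\Pi_\infty$ has no entire extension,
$$
W_-\ne0.\tag{13}
$$

The correction in (12) may grow polynomially on vertical lines. We now remove this growth, at the cost of an arbitrarily short extra time $\eta=T-T^*>0$.

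Choose an integer $q\geq1$ such that $e^{\mathcal A}G$ and $He^{-\mathcal A}$ are $O(|s|^q)$ for $\operatorname{Re}s\ge0$. Let $\chi$ be the Laplace transform of a function in $C_c^\infty(0,\eta)$, with moments chosen so that $\chi=1+O(s^{2q})$ at $s=0$. Define
$$
\widetilde W=W_--(1-\chi)\sum_{l=1}^{2q}W_ls^{-l},\qquad \Pi=\Pi_\infty+G\widetilde WH.\tag{14}
$$
The subtracted term is entire, so $\Pi$ is an entire projection onto $L$. Moreover, $\widetilde W\in\mathcal P_\eta$, and $\widetilde W=O(|s|^{-2q-1})$ for $\operatorname{Re}s\ge0$. Hence
$$
\mathcal G_\Pi\in\mathcal P_T,\qquad e^{\mathcal A}(\Pi-\Pi_\infty)e^{-\mathcal A}=O(1/|s|)\quad(\operatorname{Re}s\ge0).\tag{15}
$$

Finally, replace $\Pi(s)$ by $\frac12\big(\Pi(s)+\overline{\Pi(\bar s)}\big)$. The projections onto $L$ form an affine space, and $L$ and $\Pi_\infty$ have this conjugation symmetry. So all the properties above persist, and $\Pi$ is real on the real axis.

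## V. Stability and Well-Posedness of the Closed Loop

This section proves part 1 of both theorems.

### A. Well-posedness

Put $\Omega=e^{\mathcal A}\Pi e^{-\mathcal A}$, and define $\Omega_\infty$ and $\Omega_*$ in the same way. Since $e^{\mathcal A}$ preserves the outgoing subspace, on a right half-plane we have
$$
\Omega_\infty=\begin{bmatrix}I\\P\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}I&-K\end{bmatrix}.
$$
By Lemma 1(d) and (15),
$$
\Omega_{11}=I+O(1/|s|),\qquad \Omega_{12}=-K(\infty)+O(1/|s|).\tag{16}
$$
Thus $\mathcal C=-\Omega_{11}^{-1}\Omega_{12}$ is holomorphic and bounded on a right half-plane.

The matrix $\Omega$ projects onto the graph of $P$. Its second block row is therefore $P$ times its first, and $\Omega_{11}+\Omega_{12}P=I$. It follows that
$$
\ker\Omega=\{V=\mathcal Cy\},\qquad (I-\mathcal CP)^{-1}=\Omega_{11}.
$$

We use two standard results.

- A function that is holomorphic and bounded on a right half-plane has a well-posed Hilbert-space realization that is minimal. This means that its reachable states are dense and that only the zero state has identically zero free output ([23], [20, Ch. 9]).
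- Two well-posed systems form a well-posed loop if $(I-\mathcal CP)^{-1}$ is bounded on a right half-plane [20, Ch. 7].

Take a minimal realization of $\mathcal C$ as the controller. The loop is well posed, and (9) holds with the projection just constructed.

By (15) and (16), $I-\Omega_{11}$ and $-\Omega_{12}-K(\infty)$ are entire, belong to $\mathcal P_T$, and are square integrable on a vertical line. They are therefore the transforms of functions $F_1,F_2\in L^2(0,T)$. The equation $\Omega_{11}\hat V+\Omega_{12}\hat y=0$ is (6), with $F_0=K(\infty)$.

### B. Extinction of the closed-loop semigroup

Let the controller start from zero, and let $v$ be supported in $[0,t_0]$. We have $e^{x\mathcal A}(I-\Pi)=-\mathcal G_\Pi(x,0)$ for $x>0$, and $\Pi=\mathcal G_\Pi(0,0)$. So (9) and (15) show that $\hat z(x)$ is entire and belongs to $\mathcal P_{T+t_0}$, uniformly in $x$.

Hence $z$ and its boundary traces vanish after time $T+t_0$. From then on $\dot X=AX$ and $DX=0$, so $X=0$. The controller has zero input and zero output from then on, so its state vanishes by minimality.

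Let $\mathbb S(t)$ be the closed-loop semigroup. Taking $v=0$ and $t_0=0$ shows that $\mathbb S(T)$ annihilates every state whose controller component is zero.

Next, let an input $y_c$ drive the isolated controller from zero to a state $x_c$ at time $t_0$, with output $V_c$. Apply $v=-(V_c,y_c)$ on $[0,t_0]$ to the closed loop at rest. The plant stays at rest, and the loop reaches the state $(0,x_c)$. Thus $\mathbb S(T)(0,x_c)=0$. Such states $x_c$ are dense, so $\mathbb S(T)=0$. ∎

## VI. Minimality of the Settling Time

Success at one time implies success at every later time. We may therefore assume throughout that $t_F\le T<T^*$.

### A. Arbitrary causal strategies

We prove part 2 of Theorem 1 and part 3 of Theorem 2. In both cases $n=m$ and $\tau_{j+n}-\tau_j=\ell$ for all $j$. Thus $T^*=2\ell$ and $\ell\le t_F$.

Fix $t_1$ with $T-\ell<t_1<\ell$. We construct a state that is invisible until $t_1$ and cannot then be stopped by time $T$.

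*Step 1: one-sided inverses.* Put $G_1=e^{\mathcal A}G$ and $H_1=He^{-\mathcal A}$. Both are entire and belong to $\mathcal P_\ell$.

Consider (11) at $x=1$. The first $n$ modal rows of $e^{\mathcal A}G_\infty$ form a triangular matrix, and so do the last $n$ modal columns of $H_\infty e^{-\mathcal A}$. These matrices are $\lesssim1$ for $\operatorname{Re}s\ge0$, and their diagonal entries are nonzero elements of $\mathbb K$. The other two blocks, multiplied by $e^{\ell s}$, have the same properties for $\operatorname{Re}s\le0$.

Invert these four blocks and pad them with zeros. Recall that $G,H$ differ from $G_\infty,H_\infty$ by invertible matrices over $\mathbb K$. We obtain left inverses $G^\pm$ of $G_1$ and right inverses $H^\pm$ of $H_1$, holomorphic for large $|s|$, with
$$
G^+,H^+\lesssim1\ \ (\operatorname{Re}s\ge0),\qquad G^-,H^-\lesssim e^{-\ell|\operatorname{Re}s|}\ \ (\operatorname{Re}s\le0).\tag{17}
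$$
The range of $H^+$ is outgoing, so $\Omega_\infty H^+=0$.

*Step 2: a flat output.* Since $G_1$ and $H_1$ have full rank everywhere, there are entire matrices $G^\natural,H^\natural$ with $\Omega_*=G_1G^\natural$ and $I-\Omega_*=H^\natural H_1$. They satisfy
$$
G^\natural G_1=I,\qquad G_1G^\natural+H^\natural H_1=I.\tag{18}
$$
We have $G^\natural=G^\pm\Omega_*$ and $H^\natural=(I-\Omega_*)H^\pm$. Since $\Omega_*\in\mathcal P_{2\ell}$, (17) shows that both belong to $\mathcal P_\ell$. We identify the four matrices in (18) with distributions supported in $[0,\ell]$. By (12),
$$
G^\natural H^+=W_-,\qquad G^\natural H^-=W_-+G^-\Omega_\infty H^-.\tag{19}
$$

*Step 3: a silent motion.* For $\varphi\in C_c^\infty((t_1,\ell);\mathbb C^n)$ and large $\omega$, define the smooth functions
$$
w_\pm(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\pm\omega}H^\pm\hat\varphi\,e^{st}ds,\qquad w=w_+-w_-.
$$
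Shifting the contours and using (17) gives $w_+=0$ for $t\le t_1$ and $w_-=0$ for $t\ge0$. Thus $w=0$ on $[0,t_1]$.

Also, $H_1*w_\pm=\varphi$, so $H_1*w=0$. By (18), $w=G_1*f$ with $f=G^\natural*w$.

We compute $f$ from (19). In the left half-plane,
$$
G^-\Omega_\infty H^-\hat\varphi=O\big(|s|^{-2}e^{(t_F-\ell)|\operatorname{Re}s|}\big),
$$
so this term contributes nothing for $t>T-\ell$. The two remaining line integrals combine into an integral over a circle:
$$
f(t)=\frac1{2\pi i}\oint_{|s|=\omega}W_-\hat\varphi\,e^{st}ds=(\kappa*\varphi)(t),\qquad t>T-\ell,
$$
where $\kappa(t)=\sum_{l\ge1}W_l\,t^{l-1}/(l-1)!$.

The function $\kappa$ is entire, and it is nonzero by (13). Choose $\varphi$ so that the entire function $\kappa*\varphi$ is nonzero. Then
$$
f\not\equiv0\quad\text{on }(T-\ell,t_1).\tag{20}
$$

Let $f^\flat\in C_c^\infty(\mathbb R)$ equal $f$ on $[-\ell,\ell]$, and put $w^\flat=G_1*f^\flat$. The transform of $w^\flat$ lies in the graph of $P$. So $w^\flat$ is the pair $(V,y)$ of a motion that starts from rest at a negative time. Let $x_0$ be the state of this motion at time $0$. Since $w^\flat=w=0$ on $[0,t_1]$, the zero-input output of $x_0$ vanishes on $(0,t_1)$.

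*Step 4: contradiction.* Suppose a causal strategy succeeds at time $T$. Subtract its control for the state $0$ from its control for $x_0$, treating real and imaginary parts separately. The resulting control vanishes on $(0,t_1)$ and steers $x_0$ to zero at time $T$.

Continue the motion of Step 3 from time $0$ with this control, and with zero input after $T$. Its pair $w'=(V,y)$ has compact support, vanishes after $T$, and equals $w^\flat$ before $t_1$. Put $f'=G^\natural*w'$. By causality and (18), $f'=f^\flat$ before $t_1$.

On the other hand, $H_1\hat w'=0$ for large $\operatorname{Re}s$, and hence for all $s$. So $\hat w'=G_1\hat f'$, and (17) gives
$$
\hat f'=G^-\hat w'\lesssim e^{(T-\ell)|\operatorname{Re}s|}\qquad(\operatorname{Re}s\le0).
$$
By the Paley–Wiener–Schwartz theorem, $f'$ vanishes after $T-\ell$. This contradicts (20). ∎

### B. A lemma on projections

Let $L\subset\mathbb C^N$ have dimension $n$ and be in general position. Let $\Pi$ be a projection onto $L$. For $1\le j\le n$ and $1\le i\le m$, put
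$$
\begin{aligned}
I_-&=\{1,\dots,j\},& I_+&=\{j+m,\dots,N\},\\
J_-&=\{1,\dots,i\},& J_+&=\{i+n,\dots,N\}.
\end{aligned}
$$
Take a row $d=d_-+d_+\in L^\perp$ and a column $c=c_-+c_+\in L$, where $d_\pm$ has support $I_\pm$ and $c_\pm$ has support $J_\pm$. Define
$$
\psi_{ji}=d_-\Pi c_+ .
$$

**Lemma 4.** *For each $(j,i)$, some reordering of the coordinates gives $\psi_{ji}\ne0$.*

*Proof.* Call $(j,i)$ *null* if $\psi_{ji}=0$ for every ordering. We use $\Pi c=c$, $d\Pi=0$ and $\operatorname{tr}\Pi=n$.

*Step 1: $j=1$ or $j=n$.* Fix a coordinate $\nu$ and a vector $c\in L$ whose support has $m+1$ elements, including $\nu$.

If $(1,i)$ is null, put $\nu$ first and average over the choices of $J_+$. This gives $\sum_{\sigma\ne\nu}\Pi_{\nu\sigma}c_\sigma=0$, so $\Pi_{\nu\nu}=1$.

If $(n,i)$ is null, put $\nu$ last and use $d_-\Pi=-d_+\Pi$. Averaging now gives
$$
\Pi_{\nu\nu}+\tfrac{m-i}m(1-\Pi_{\nu\nu})=0,
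$$
so $\Pi_{\nu\nu}\le0$.

Since $\nu$ is arbitrary, both conclusions contradict $\operatorname{tr}\Pi=n$.

*Step 2: duality.* Replace $(L,\Pi)$ by $(L^\perp,(I-\Pi)^{\mathsf T})$ and reverse the ordering. This changes $(n,m,j,i)$ into $(m,n,m+1-i,n+1-j)$. It changes only the sign of $\psi$, because $d_-c_+=0$. By Step 1, no pair with $i\in\{1,m\}$ is null. We may therefore assume that $n\ge m\ge2$.

*Step 3: changing $j$.* Write $\langle S\rangle\subset L^*$ for the span of the coordinate functionals in the positions $S$. The restriction $\phi_j$ of $d_-$ to $L$ spans the line
$$
\langle1,\dots,j\rangle\cap\langle j+m,\dots,N\rangle.
$$

If $j\ge2$, exchange positions $j+m-1$ and $j+m$. This replaces $\phi_j$ by another element of the plane
$$
\langle1,\dots,j\rangle\cap\langle j+m-1,\dots,N\rangle.
$$
The two elements are independent. Otherwise $\phi_j$ would lie in $\langle1,\dots,j\rangle\cap\langle j+m+1,\dots,N\rangle=\{0\}$. So they span the plane, which contains $\phi_{j-1}$. The exchange leaves $c_+$ unchanged if $j-i\ne n-m$. In that case, if $(j,i)$ is null, so is $(j-1,i)$.

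If $j\le n-1$, exchange positions $j$ and $j+1$ instead, and use the plane $\langle1,\dots,j+1\rangle\cap\langle j+m,\dots,N\rangle$. The same argument shows that if $(j,i)$ is null and $j\ne i$, then $(j+1,i)$ is null.

A null pair with $j-i<n-m$ therefore leads to one with $j=1$. A null pair with $j>i$ leads to one with $j=n$. Both contradict Step 1. Only the case $n=m$, $j=i$ remains.

*Step 4: $n=m$ and $j=i$.* Now $c$ and $d$ have the same support $J$, of size $n+1$. For distinct $\nu,\sigma\in J$, put $b_{\nu\sigma}=d_\nu\Pi_{\nu\sigma}c_\sigma$. The row and column sums are
$$
b_{\nu\bullet}=d_\nu c_\nu(1-\Pi_{\nu\nu}),\qquad b_{\bullet\nu}=-d_\nu c_\nu\Pi_{\nu\nu}.
$$
If $(j,j)$ is null, then $\sum_{\nu\in S,\ \sigma\in J\setminus S}b_{\nu\sigma}=0$ for every $S\subset J$ with $j$ elements. Averaging over all such $S$ shows that the sum of all the $b_{\nu\sigma}$ is zero. Averaging over those that contain $\nu$ then gives
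$$
b_{\nu\bullet}-\tfrac{j-1}{n-1}(b_{\nu\bullet}+b_{\bullet\nu})=0,
$$
that is,
$$
(n-j)(1-\Pi_{\nu\nu})+(j-1)\Pi_{\nu\nu}=0.
$$
Since $J$ is arbitrary, this holds for all $2n$ coordinates. Summing gives $n(n-1)=0$, a contradiction. ∎

### C. LTI controllers for general speeds

We prove part 2 of Theorem 2. Suppose an LTI controller gives $z(\cdot,t)=0$ for $t\ge T$, and take $X(0)=0$. Then $\mathcal R(s):z_0\mapsto\hat z(\cdot,s)$ is an entire family of operators on $L^2$, with norm $O\big(e^{T\max\{-\operatorname{Re}s,0\}}\big)$.

By (9), for large $\operatorname{Re}s$ the operator $\mathcal R\Lambda^{-1}$ has kernel $\mathcal G_\Pi$. Apply it to the columns of $e^{x'\mathcal A}$, multiply by $e^{-x\mathcal A}$, and integrate in $x$. The result is $\Pi-\frac12I$. Hence $\Pi$ extends to an entire projection onto $L$, and the kernel formula holds for all $s$.

Write $\Pi_{\nu\sigma}$ for the modal entries of $\Pi$. For $\nu\neq\sigma$, the corresponding entry of $\mathcal G_\Pi$ is the rank-one kernel $e^{xk_\nu}\Pi_{\nu\sigma}e^{-x'k_\sigma}$. The supremum of each exponential on $[0,1]$ is at most $O(|s|^{1/2})$ times its $L^2$ norm. The operator bound therefore gives
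$$
e^{-(x\tau_\nu-x'\tau_\sigma)s}\,\Pi_{\nu\sigma}\in\mathcal P_T,\qquad x,x'\in\{0,1\},\quad\nu\ne\sigma.\tag{21}
$$

Choose $j$ and $i$ attaining the maxima in (5). Form $\psi=\psi_{ji}$ in modal coordinates, with $Q$, $c$ and $d$ rational in $s,k_1,\dots,k_N$.

The sets $I_-$ and $J_+$ are disjoint. So (21), with $x=x'=1$, gives
$$
\psi\lesssim e^{-(\tau_{i+n}-\tau_j)\operatorname{Re}s}\qquad(\operatorname{Re}s\ge0).
$$

We also have $\psi=d_+\Pi c_--d_+c$, and the sets $I_+$ and $J_-$ are disjoint. In (21), choose $x$ and $x'$ so that $x\tau_\nu=\max\{\tau_\nu,0\}$ and $x'\tau_\sigma=\min\{\tau_\sigma,0\}$. This gives
$$
\psi\lesssim e^{(T-\max\{\tau_{j+m},0\}+\min\{\tau_i,0\})|\operatorname{Re}s|}\qquad(\operatorname{Re}s\le0).
$$
The exponent is nonnegative because $T\ge t_F$, so this bound also covers the term $d_+c\in\mathbb K$.

Combining the two estimates,
$$
e^{(\tau_{i+n}-\tau_j)s}\psi\in\mathcal P_{T-T_c-T_o}=\{0\}.
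$$
Thus $\psi\equiv0$.

Now continue this identity along loops in the $s$-plane. The functions $\Pi$ and $L$ are single-valued, while the modes undergo every permutation by Lemma 1(b). So, at a generic $s$, we have $\psi_{ji}=0$ for every ordering of the modal coordinates. This contradicts Lemma 4. ∎

## VII. Examples

The beam simulated in [1] has $\varepsilon=1$, $\mu=2$, $a=1$, $\theta=-1$ and $\xi=1$. Its threshold is $T^*=2+2\sqrt2\approx4.83$, compared with $2t_F=4\sqrt2\approx5.66$. As the ratio of the two wave speeds grows, $T^*/t_F$ tends to $1$. Observing and stopping the beam then take little more than one round trip of the slow wave.

For (4) under Assumption 2, with $n=2$, $m=1$ and $(\tau_1,\tau_2,\tau_3)=(-3,-1,2)$, formula (5) gives $T_c=3$ and $T_o=5$. Hence $T^*=8$, compared with $2t_F=10$.

For $n=m=1$, with constant coefficients and $M_{12}M_{21}\ne0$, we have $T^*=2t_F$. Part 3 of Theorem 2 shows that no causal strategy improves the settling time of [7] for these plants.

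## VIII. Concluding Remarks

Under Assumption 1, a time-invariant controller at one end can make the Timoshenko beam superstable, and the infimum of the settling times over all causal output feedbacks is $2(\sqrt\varepsilon+\sqrt\mu)$. For the PDE-ODE systems of Assumption 2, the infimum over LTI controllers is $T_c+T_o$.

The controller is infinite-dimensional and uses the exact model. The proof of internal stability requires its minimal realization, and no robustness to delays is claimed. We have not decided whether $T^*$ itself is attainable. The best time for general causal strategies, outside the cases of Section VI-A, also remains open, as does the extension to spatially varying coefficients.

## References

[1] G. Chen, R. Vazquez, and M. Krstic, "Rapid stabilization of Timoshenko beam by PDE backstepping," *IEEE Trans. Automat. Contr.*, 69(2), 1141–1148, 2024; arXiv:2207.04746.

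[2] A. V. Balakrishnan, "On superstability of semigroups," *Proc. 18th IFIP TC-7*, 12–19, 1997; and "Superstability of systems," *Appl. Math. Comput.*, 164, 321–326, 2005.

[3] J. U. Kim and Y. Renardy, "Boundary control of the Timoshenko beam," *SIAM J. Control Optim.*, 25(6), 1417–1429, 1987.

[4] M. Krstic, A. A. Siranosian, and A. Smyshlyaev, "Backstepping boundary controllers and observers for the slender Timoshenko beam: Part I," *Proc. ACC*, 2412–2417, 2006.

[5] G. Chen, R. Vazquez, J. Qiao, and M. Krstic, "Block backstepping for isotachic hyperbolic PDEs and multilayer Timoshenko beams," arXiv:2310.11416.

[6] S. Schmidt, N. Gehring, and A. Irscheid, "Flatness-based control of a Timoshenko beam," arXiv:2603.29490.

[7] R. Vazquez, M. Krstic, and J.-M. Coron, "Backstepping boundary stabilization and state estimation of a 2×2 linear hyperbolic system," *Proc. CDC-ECC*, 2011.

[8] L. Hu, F. Di Meglio, R. Vazquez, and M. Krstic, "Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Automat. Contr.*, 61(11), 2016.

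[9] J. Auriol and F. Di Meglio, "Minimum time control of heterodirectional linear coupled hyperbolic PDEs," *Automatica*, 71, 2016.

[10] J.-M. Coron and H.-M. Nguyen, "Optimal time for the controllability of linear hyperbolic systems in one-dimensional space," *SIAM J. Control Optim.*, 57(2), 2019.

[11] L. Hu and G. Olive, "Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls," *J. Math. Pures Appl.*, 148, 2021.

[12] F. Di Meglio, F. Bribiesca Argomedo, L. Hu, and M. Krstic, "Stabilization of coupled linear heterodirectional hyperbolic PDE-ODE systems," *Automatica*, 87, 281–289, 2018.

[13] J. Deutscher, N. Gehring, and R. Kern, "Output feedback control of general linear heterodirectional hyperbolic PDE-ODE systems with spatially-varying coefficients," arXiv:1711.00700.

[14] M. Wijnand, B. d'Andréa-Novel, and L. Rosier, "Finite-time stabilization of an overhead crane with a flexible cable submitted to an affine tension," arXiv:2102.07648.

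[15] J. C. Doyle, T. T. Georgiou, and M. C. Smith, "The parallel projection operators of a nonlinear feedback system," *Systems Control Lett.*, 20, 1993.

[16] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, 13, 1975.

[17] F. R. Kschischang and V. Sorokine, "On the trellis structure of block codes," *IEEE Trans. Inform. Theory*, 41, 1995.

[18] F. Woittennek and H. Mounier, "Controllability of networks of spatially one-dimensional second order PDEs: an algebraic approach," *SIAM J. Control Optim.*, 48, 2010.

[19] A. Medvedev and H. Toivonen, "Continuous-time deadbeat observation problem with application to predictive control of systems with delay," *Kybernetika*, 30(6), 669–688, 1994.

[20] O. Staffans, *Well-Posed Linear Systems*, Cambridge University Press, 2005.

[21] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

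[22] G. D. Birkhoff, "A theorem on matrices of analytic functions," *Math. Ann.*, 74, 122–133, 1913.

[23] D. Salamon, "Realization theory in Hilbert space," *Math. Systems Theory*, 21, 147–164, 1989.
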